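\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathsf E}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ti}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\He}{He}

\title{MHE in Output Feedback under Dynamic Uncertainties:\\ Ensemble Detectability Gives Stability for Every Horizon}
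\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study moving horizon estimation (MHE) in feedback with a given controller, for nonlinear systems whose uncertainty satisfies an integral quadratic constraint (IQC). For static uncertainties, Guo and Streif state that robust detectability and a long horizon give closed-loop input-to-state stability (ISS). We show that their hypothesis holds for a system that no output feedback stabilizes. We then introduce ensemble detectability, which can be certified by linear matrix inequalities, and an MHE that averages finitely many model trajectories. Under this condition, the closed loop is exponentially ISS for every horizon and for all dynamic uncertainties satisfying a finite-horizon IQC, with the global optimality gap of the solver as an additional input. For linear systems with additive process disturbances and regular multipliers, a strict form of the condition holds if and only if some causal estimator achieves a finite, exponentially weighted robust gain.
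\end{abstract}

\section{Introduction}

A state feedback law usually has to be applied to an estimate of the state. For nonlinear constrained systems, this estimate is often computed by moving horizon estimation (MHE). With an exact model, MHE is robustly stable under exponential detectability if the horizon is long enough \cite{Schiller23}, and for arbitrary horizons if a stable auxiliary observer is available \cite{Subopt}. Parametric uncertainties are treated in \cite{Muntwiler}, and min--max formulations in \cite{Alessandri,Copp}. The recent work \cite{Unified} proves local closed-loop stability for MHE combined with predictive control, for long estimation horizons and without unmodeled dynamics.

Unmodeled dynamics can be described by integral quadratic constraints (IQCs) \cite{MR,Scherer}. Output feedback designs based on IQCs exist for linear systems \cite{Savkin,Schwenkel} and for linear systems in feedback with known Lipschitz nonlinearities \cite{Harno}. The work closest to ours is that of Guo and Streif \cite{GS}, who consider general nonlinear systems with a memoryless uncertainty satisfying a point-wise IQC. Their main result \cite[Theorem~5.2]{GS} states that an MHE makes the loop input-to-state stable (ISS) if the system is \emph{robustly detectable} and the horizon exceeds a threshold. They leave dynamic uncertainties and dynamic controllers open.

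\emph{Contributions and outline:}
For the setup of Section~\ref{sec:setup}, we correct and strengthen this theorem. Its hypothesis has to change: Section~\ref{sec:detect} gives a robustly detectable system that no output feedback stabilizes, and introduces \emph{ensemble detectability} instead. Section~\ref{sec:verify} gives two sufficient tests by linear matrix inequalities (LMIs). One of them is the test of \cite{GS} with a single additional inequality.

The main result, Theorem~\ref{thm:main}, shows that under ensemble detectability a new MHE gives exponential ISS for every horizon $N\ge1$, with exactly the rate and disturbance weight of the detectability certificate. It covers dynamic uncertainties and inexact optimization, extends to dynamic controllers, and uses no auxiliary observer. Section~\ref{sec:mhe} also contains two converse results. For nonlinear systems, the condition holds whenever a recursive estimator of any order has a quadratic closed-loop storage function for the given IQC. For linear systems satisfying three regularity assumptions, our MHE achieves a finite weighted robust gain whenever any causal estimator does. Section~\ref{sec:example} shows that the averaging in the MHE cannot be omitted, and Section~\ref{sec:conclusion} concludes.

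\emph{Notation:}
We write $\|a\|_S^2=a^\top Sa$ for $S\succeq0$, $\He(A)=A+A^\top$, and $\col$, $\diag$ for vertical and diagonal stacking. An \emph{ensemble} is a finite family $(a^i)$ with weights $p_i\ge0$ summing to one. We set $\E a=\sum_ip_ia^i$ and $\Var_S(a)=\E\|a-\E a\|_S^2$. For every fixed vector $c$,
\begin{equation}\label{eq:var}
\Var_S(a)=\tfrac12\sum_{i,j}p_ip_j\|a^i-a^j\|_S^2\le\E\|a-c\|_S^2 .
\end{equation}
We use Finsler's lemma in the following form: a quadratic form in $a$ that is positive definite on $\ker F$ becomes positive definite after adding $\beta\|Fa\|^2$, for all large $\beta$.

\section{Problem Setup}\label{sec:setup}

We consider the system
\begin{subequations}\label{eq:sys}
\begin{align}
x_{k+1}&=f(x_k,w_k,d_k,u_k),\quad y_k=h(x_k,w_k,d_k,u_k),\quad v_k=g(x_k,w_k),\label{eq:model}\\
d_k&=\Delta_k(v_0,\dots,v_k),
\end{align}
\end{subequations}
where $f,h,g$ are known and $\Delta$ is an unknown causal operator, possibly nonlinear and time-varying. The disturbance $w_k$ includes measurement noise, and only $u_k$ and $y_k$ are available. As in \cite{GS}, trajectories are known to satisfy $x_k\in\X\subseteq\R^n$ and $w_k\in\W\subseteq\R^{n_w}$. Both sets are products of closed, possibly unbounded intervals containing zero.

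The input is $u_k=\kappa(\wh x_k)$ with a given map $\kappa$ on $\X$. The signal $\wh x_k\in\X$ comes from a \emph{causal estimator}, that is, a function of $y_0,\dots,y_{k-1}$ and an initial guess $\bar x_0\in\X$. We seek an MHE for which the loop is exponentially ISS:
\begin{equation}\label{eq:iss}
\|x_k\|\le c\rho^k\bigl(\|x_0\|+\|x_0-\bar x_0\|\bigr)+c\max_{j<k}\|w_j\|,
\end{equation}
with $c>0$ and $\rho\in(0,1)$ uniform over the uncertainty class.

\section{Ensemble Detectability with IQCs}\label{sec:detect}

We describe $\Delta$ by a filter
\begin{equation}\label{eq:filter}
\psi_{k+1}=A_\Psi\psi_k+B_\Psi\col(v_k,d_k),\quad z_k=C_\Psi\psi_k+D_\Psi\col(v_k,d_k),\quad \psi_0=0,
\end{equation}
symmetric matrices $M,Z$, a rate $\rho\in(0,1)$, and the supply
\[
s_k=z_k^\top Mz_k-\psi_k^\top Z\psi_k+\rho^{-2}\psi_{k+1}^\top Z\psi_{k+1},
\]
which is a quadratic form in $(\psi_k,v_k,d_k)$.

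\begin{definition}[Finite-horizon $\rho$-IQC]\label{def:iqc}
The operator $\Delta$ satisfies the IQC with offset $\sigma_0\ge0$ if, for every input $v$, the sequence defined by
\begin{equation}\label{eq:sigma}
\sigma_{k+1}=\rho^2\sigma_k+s_k
\end{equation}
is nonnegative.
\end{definition}

\begin{remark}\label{rem:iqc}
For $\sigma_0=0$, the condition reads $\sum_{j<k}\rho^{-2j}z_j^\top Mz_j+\rho^{-2k}\psi_k^\top Z\psi_k\ge0$. This is the weighted form of the IQC with terminal cost of \cite{Scherer}. The offset accounts for an initial state of $\Delta$. The point-wise IQC of \cite{GS} is the stronger requirement $s_k\ge0$. By induction, \eqref{eq:sigma} stays nonnegative if $\rho$ is increased while $s$ is kept fixed.
\end{remark}

Let $\theta=\col(x,\psi)\in\Theta:=\X\times\R^{n_\psi}$, $n_\theta=n+n_\psi$, and $\zeta=\col(\theta,w,d)$. A \emph{transition} with input $u$ is a vector $\zeta$ with $\theta\in\Theta$, $w\in\W$ and arbitrary $d$, whose successor $\theta^+$ under \eqref{eq:model} and \eqref{eq:filter} lies in $\Theta$. It determines $y,v,z$ and $s$.

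In this notation, robust detectability \cite[Definition~3.3]{GS} asks for a point-wise IQC, $P_1\succ0$, and $Q_0,Q_1,R,R_0,\wh M\succeq0$ such that
\begin{equation}\label{eq:gs}
\begin{aligned}
\|\chi^+\|_{P_1}^2\le{}&\rho^2\|\chi\|_{P_1}^2-s+\|w\|_{Q_0}^2+\|w-\ti w\|_{Q_1}^2+\|y-\ti y\|_R^2\\
&+\|\wh x-\ti x\|_{R_0}^2+\|\ti z\|_{\wh M}^2-\|z\|_{\wh M}^2,\qquad \chi=\col(\theta-\ti\theta,\theta).
\end{aligned}
\end{equation}
Here $\zeta,\ti\zeta$ are transitions with input $\kappa(\wh x)$, and $\zeta$ lies on a trajectory of \eqref{eq:sys}. The matrices called $P$ and $Q$ in \cite{GS} are $P_1+\diag(0,\rho^{-2}Z)$ and $Q_1$. The LMI test \cite[Proposition~4.2]{GS} certifies \eqref{eq:gs} for all pairs of transitions. Even this does not imply stabilizability, as we show with a logarithmic quantizer in the spirit of \cite{Elia}.

\begin{proposition}\label{prop:counter}
Let $q(0)=0$ and $q(v)=\frac43\,2^j\operatorname{sign}v$ for $2^j\le|v|<2^{j+1}$, $j\in\mathbb Z$. On $\X=\R$, consider
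\[
x^+=20x+u,\quad y=x+d,\quad v=x,\quad d=q(v)-v,\quad \kappa(\wh x)=-20\wh x .
\]
The feedback $u=\kappa(x)$ is deadbeat. For every $\rho\in(0,1)$, there are a point-wise IQC and weights for which \eqref{eq:gs} holds for all pairs of transitions. However, for every controller that computes $u_k$ from $y_0,\dots,y_k$, there is $x_0\in[0,1]$ with $|x_k|\ge2^{k-2}$ for all $k$.
\end{proposition}

\begin{proof}
We have $|d|\le|v|/3$. With $z=\col(v,d)$, the supply $s=400v^2-3600d^2$ is therefore nonnegative. Take $\wh M=\diag(0,1200)$, $Q_0=Q_1=0$, $R=\beta$, and $\|\chi\|_{P_1}^2=x^2+\beta\ti x^2$. (For a dummy filter state with $\psi^+=0$, as used in \cite{GS}, add $\psi^2+\ti\psi^2$.)

The right side of \eqref{eq:gs} minus the left side is a quadratic form in the independent variables $x,d,\ti x$, $e=y-\ti y$ and $b=\wh x-\ti x$. For $\ti x=e=b=0$ we have $\ti d=x+d$, and the form equals
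\[
(\rho^2-400)x^2-s+1200(x^2+2xd)=\rho^2x^2+400(x+3d)^2 .
\]
For $b=0$, it depends on $\beta$ only through $\beta(\rho^2\ti x^2+e^2)$. By Finsler's lemma, it is positive definite on $\{b=0\}$ for large $\beta$, and then everywhere for large $R_0$.

Now fix a controller. We construct nested compact intervals $E_k$ of initial states, starting with $E_0=[0,1]$. On $E_k$, the outputs $y_0,\dots,y_{k-1}$ are constant and $x_k$ fills an interval $I_k$ of length $2^k$. Let $a$ be an endpoint of $I_k$ of largest modulus, so $|a|\ge2^{k-1}$. The quarter of $I_k$ adjacent to $a$ lies between $a/2$ and $a$, so it meets at most two cells of $q$. It thus contains a compact interval of length $2^k/10$ on which $y_k=q(x_k)$ is constant and $|x_k|\ge2^{k-2}$. Let $E_{k+1}$ be its preimage in $E_k$. There $u_k$ is constant, so $I_{k+1}$ has length $2^{k+1}$. Any $x_0\in\bigcap_kE_k$ proves the claim.
\end{proof}

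\begin{remark}
Hence \cite[Theorem~5.2]{GS} is false as stated, and no change of estimator repairs it. Its proof bounds the optimal cost by the cost of the true trajectory, but that trajectory need not satisfy the side constraint \cite[(30)]{GS}. The discontinuity of $q$ is not the cause. For a given controller, the diverging points $x_k$ form a discrete set. Piecewise linear interpolation through them and the origin gives a continuous $\Delta$ in the same sector with the same trajectory.
\end{remark}

What \eqref{eq:gs} lacks is a relation between the error that the controller tolerates and the spread of the states that explain the data. The next definition provides it.

\begin{definition}[Ensemble detectability]\label{def:det}
The system with controller $\kappa$ is \emph{ensemble detectable} for $(s,\rho)$ if there are $S,Q\succeq0$, a readout $r:\Theta\to\X$, and a function $U$ with $c_1\|x\|^2\le U(\theta)\le c_2\|\theta\|^2$, $c_1,c_2>0$, with the following property. Set
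\[
V(\theta,\wh\theta)=U(\theta)+\|\theta-\wh\theta\|_S^2 .
\]
For every $\wh\theta\in\Theta$ and every ensemble of transitions with input $\kappa(r(\wh\theta))$ and a common output,
\begin{equation}\label{eq:det}
\E U(\theta^+)+\Var_S(\theta^+)\le\E\bigl[\rho^2V(\theta,\wh\theta)+\|w\|_Q^2-s\bigr].
\end{equation}
\end{definition}

The \emph{standard readout} is $r(\col(x,\psi))=x$. For an ensemble with one member, \eqref{eq:det} is a dissipation inequality for the state feedback under estimation errors. For larger ensembles, the slack in this inequality must cover the spread of the successors.

\section{Verification of Detectability}\label{sec:verify}

\subsection{A Coupling Condition for Robust Detectability}

Partition $P_1$ in \eqref{eq:gs} into $n_\theta\times n_\theta$ blocks $P_{11},P_{12},P_{12}^\top,P_{22}$.

\begin{proposition}\label{prop:coupling}
Let \eqref{eq:gs} hold for all $\wh x\in\X$ and all pairs of transitions with input $\kappa(\wh x)$. Suppose that, for some $\lambda\in(\rho,1)$,
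\begin{equation}\label{eq:coupling}
\diag(R_0,0)\preceq(\lambda^2-\rho^2)S,\qquad S:=2P_{11}+P_{12}+P_{12}^\top .
\end{equation}
Then the system is ensemble detectable for $(s,\lambda)$ with this $S$, $U(\theta)=\|\theta\|_{P_{22}}^2$, $Q=Q_0+2Q_1$, and the standard readout.
\end{proposition}

\begin{proof}
We have $P_{22}\succ0$, and $S\succeq0$ by \eqref{eq:coupling}. Apply \eqref{eq:gs} to members $i$ and $j$ of the ensemble, multiply by $p_ip_j$, and sum. The $\wh M$ terms cancel and the $R$ term vanishes. The term $\|\chi\|_{P_1}^2$ becomes $\E U(\theta)+\Var_S(\theta)$, and likewise for $\chi^+$. Using \eqref{eq:var} for the $Q_1$ term, we obtain
\[
\E U(\theta^+)+\Var_S(\theta^+)\le\rho^2\E U(\theta)+\rho^2\Var_S(\theta)+\E\bigl[\|x-\wh x\|_{R_0}^2+\|w\|_Q^2-s\bigr].
\]
By \eqref{eq:var} and \eqref{eq:coupling}, $\rho^2\Var_S(\theta)+\E\|x-\wh x\|_{R_0}^2\le\lambda^2\E\|\theta-\wh\theta\|_S^2$.
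\end{proof}

The proof does not use the sign of $\wh M$. By Proposition~\ref{prop:counter} and Theorem~\ref{thm:main} below, \eqref{eq:coupling} cannot be dropped.

\begin{remark}
The usual separation setting is also covered. Suppose that transitions with equal inputs and outputs satisfy $\|\theta^+-\ti\theta^+\|_P^2\le\eta^2\|\theta-\ti\theta\|_P^2+\|w-\ti w\|_{Q_1}^2$, where $P\succ0$ and $0\le\eta<\rho$. Suppose also that the controller gives $U(\theta^+)+s\le\rho^2U(\theta)+\|w\|_{Q_0}^2+\gamma\|\theta-\wh\theta\|_P^2$ for some $\gamma>0$. Then \eqref{eq:var} yields \eqref{eq:det} with $S=\beta P$, $Q=Q_0+\beta Q_1$ and $\beta=\gamma/(\rho^2-\eta^2)$.
\end{remark}

\subsection{A Direct Vertex Test}

Fix $r$, set $u=\kappa(r(\wh\theta))$, and let $\nu=\col(\zeta,\wh\theta)$. Suppose that finitely many matrices satisfy
\[
\begin{pmatrix}x^+\\v\end{pmatrix}\in\conv_i\{\mathcal A_i\}\,\nu,\qquad
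\begin{pmatrix}\col(x^+-\ti x^+,v-\ti v)\\ y-\ti y\end{pmatrix}\in\conv_j\left\{\begin{pmatrix}\mathcal B_j\\ \mathcal C_j\end{pmatrix}\right\}(\nu-\ti\nu)
\]
for all transitions with a common $\wh\theta$. By coordinate-wise difference quotients \cite[Lemma~4.1]{GS}, such matrices exist if $f,g,h,\kappa\circ r$ are Lipschitz and $\col(x^+,v)=0$ at $\nu=0$.

Let $o=\col(\nu,x^+,v)$ and $U(\theta)=\|\theta\|_X^2$. Define $E_+$, $\wh E$ and the symmetric matrix $\Pi$ by
\[
E_+o=\theta^+,\qquad \wh E\nu=\wh\theta,\qquad o^\top\Pi o=\rho^2V(\theta,\wh\theta)+\|w\|_Q^2-s-U(\theta^+).
\]
The matrix $\Pi$ is linear in $(X,S,Q,M,Z)$. Finally, set
\[
\mathcal N_i=\begin{pmatrix}\mathcal A_i&-I\end{pmatrix},\qquad
\mathcal M_j=\begin{pmatrix}\mathcal B_j&-I\\ \mathcal C_j&0\\ \wh E&0\end{pmatrix}.
\]

\begin{proposition}
The system is ensemble detectable for $(s,\rho)$ if there are $X\succ0$, $S,Q,\Gamma\succeq0$ and $K_1,K_2$ such that, for all $i,j$,
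\[
\Pi-\Gamma+\He(K_1\mathcal N_i)\succeq0,\qquad \Gamma-E_+^\top SE_++\He(K_2\mathcal M_j)\succeq0 .
\]
\end{proposition}

\begin{proof}
For each member of an ensemble, a convex combination of the $\mathcal N_i$ annihilates $o$, so $\|o\|_\Gamma^2\le o^\top\Pi o$. For two members, a convex combination of the $\mathcal M_j$ annihilates $o-\ti o$, so $\|\theta^+-\ti\theta^+\|_S^2\le\|o-\ti o\|_\Gamma^2$. By \eqref{eq:var},
\[
\Var_S(\theta^+)\le\Var_\Gamma(o)\le\E\|o\|_\Gamma^2\le\E\,o^\top\Pi o .\qedhere
\]
\end{proof}

\section{Robust Stabilization by Ensemble MHE}\label{sec:mhe}

\subsection{The Scheme and the Main Result}

Fix a horizon $N\ge1$, and let $N_k=\min(k,N)$ and $\wh\theta_0=\col(\bar x_0,0)$. For $k\ge1$, let $\Tc_k$ be the set of sequences $\tau$ of consecutive transitions from time $k-N_k$ to time $k$ that have the applied inputs $u_j$ and reproduce the measured outputs $y_j$. The true trajectory belongs to $\Tc_k$. Marking the signals of $\tau$ by a tilde, we define
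\begin{equation}\label{eq:J}
J_k(\tau)=\max_{1\le i\le N_k}\Bigl\{\rho^{2i}V(\ti\theta_{k-i},\wh\theta_{k-i})+\sum_{j=1}^{i}\rho^{2j-2}\bigl(\|\ti w_{k-j}\|_Q^2-\ti s_{k-j}\bigr)\Bigr\}-U(\ti\theta_k).
\end{equation}
The MHE optimizes over ensembles $\Ec$ of $n_\theta+1$ trajectories in $\Tc_k$, including their weights:
\begin{equation}\label{eq:mhe}
\Phi_k^\star=\inf_{\Ec}\Phi_k(\Ec),\qquad \Phi_k(\Ec)=\E J_k(\tau)-\Var_S(\ti\theta_k).
\end{equation}
Write $\mu(\Ec)=\E\ti\theta_k\in\Theta$. Given a tolerance $\eps_k\ge0$ and any $\Ec$ with $\Phi_k(\Ec)\le\Phi_k^\star+\eps_k^2$, we set
\begin{equation}\label{eq:est}
\wh\theta_k=\mu(\Ec),\qquad \wh x_k=r(\wh\theta_k),
\end{equation}
and $\wh x_0=r(\wh\theta_0)$. If $\eps_k=0$ and the infimum is not attained, we take $\wh\theta_k=\theta_k^\star$ from the following lemma. The scheme is therefore always well defined.

\begin{lemma}\label{lem:center}
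Under ensemble detectability, $0\le\Phi_k^\star<\infty$, and there is $\theta_k^\star\in\Theta$ such that every finite ensemble in $\Tc_k$ satisfies
\begin{equation}\label{eq:center}
\|\mu(\Ec)-\theta_k^\star\|_S^2\le\Phi_k(\Ec)-\Phi_k^\star .
\end{equation}
\end{lemma}

\begin{proof}
The last transitions of an ensemble have input $\kappa(r(\wh\theta_{k-1}))$ and output $y_{k-1}$. Keeping only $i=1$ in \eqref{eq:J} and using \eqref{eq:det} gives $\Phi_k\ge0$. Since $\Tc_k\ne\emptyset$, the infimum is finite.

Larger ensembles do not lower the infimum. Indeed, $\Phi_k=\E[J_k-\|\ti\theta_k\|_S^2]+\|\mu\|_S^2$ is affine in the weights when the members and $\mu$ are fixed. These weights form a polytope defined by nonnegativity and $n_\theta+1$ equations. A minimizing vertex has at most $n_\theta+1$ nonzero entries.

Merge two ensembles $\Ec',\Ec$ with total weights $1-t$ and $t$, where $t\in(0,1)$. The result has cost
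\begin{equation}\label{eq:mix}
(1-t)\Phi_k(\Ec')+t\Phi_k(\Ec)-t(1-t)\|\mu(\Ec)-\mu(\Ec')\|_S^2\ge\Phi_k^\star .
\end{equation}
With $t=1/2$, this shows that $S^{1/2}\mu(\Ec_l)$ is a Cauchy sequence for any minimizing sequence $(\Ec_l)$. The set $S^{1/2}\Theta$ is a polyhedron and hence closed, so the limit equals $S^{1/2}\theta_k^\star$ for some $\theta_k^\star\in\Theta$. In \eqref{eq:mix}, take $\Ec'=\Ec_l$ and let $l\to\infty$. Dividing by $t$ and letting $t\to0$ gives \eqref{eq:center}.
\end{proof}

Problem \eqref{eq:mhe} is the dual of a weighted smallest enclosing ball problem. Such averaging is the classical device behind Kirszbraun's extension theorem, see \cite{Minty}. The function $V(\cdot,\wh\theta_k)$ serves as a finite-dimensional lower bound on the cost-to-come of minimax control \cite{BB,JB}.

\begin{theorem}\label{thm:main}
Let the system with controller $\kappa$ be ensemble detectable for $(s,\rho)$, and let $\Delta$ satisfy Definition~\ref{def:iqc}. Then, for every $N\ge1$, every trajectory of \eqref{eq:sys} in closed loop with \eqref{eq:mhe}--\eqref{eq:est}, and all $k\ge0$,
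\begin{equation}\label{eq:main}
\sqrt{V(\theta_k,\wh\theta_k)+\sigma_k}\le\sqrt{\bar V_k}+e_k,
\end{equation}
where
\[
\bar V_k=\rho^{2k}\bigl(V(\theta_0,\wh\theta_0)+\sigma_0\bigr)+\sum_{j=1}^k\rho^{2j-2}\|w_{k-j}\|_Q^2,\qquad e_k=\sum_{j=1}^k\rho^{k-j}\eps_j .
\]
Consequently, both $\sqrt{c_1}\|x_k\|$ and $\|\theta_k-\wh\theta_k\|_S$ are at most
\begin{equation}\label{eq:explicit}
\rho^k\sqrt{c_2\|x_0\|^2+\|S\|\,\|x_0-\bar x_0\|^2+\sigma_0}+\sqrt{\frac{\|Q\|}{1-\rho^2}}\max_{j<k}\|w_j\|+\frac{\max_{1\le j\le k}\eps_j}{1-\rho}.
\end{equation}
In particular, \eqref{eq:iss} holds if $\sigma_0=0$ and all $\eps_k=0$.
\end{theorem}

\begin{proof}
Let $a_k$ denote the left side of \eqref{eq:main}, which is defined because $\sigma_k\ge0$. The claim holds at $k=0$. Assume that it holds before time $k$.

Apply Lemma~\ref{lem:center} to the ensemble consisting of the true trajectory $\tau$ alone. Since $\Phi_k^\star\ge0$, we get $\|\theta_k-\theta_k^\star\|_S^2\le J_k(\tau)$. Let $i$ attain the maximum in \eqref{eq:J} for $\tau$. By \eqref{eq:sigma},
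\[
\sum_{j=1}^i\rho^{2j-2}s_{k-j}=\sigma_k-\rho^{2i}\sigma_{k-i}.
\]
With $D=\sum_{j=1}^i\rho^{2j-2}\|w_{k-j}\|_Q^2$, it follows that
\begin{equation}\label{eq:step}
V(\theta_k,\theta_k^\star)+\sigma_k\le\rho^{2i}a_{k-i}^2+D .
\end{equation}
Applying Lemma~\ref{lem:center} to the computed ensemble gives $\|\wh\theta_k-\theta_k^\star\|_S\le\eps_k$. The triangle inequality and the induction hypothesis now yield
\[
a_k\le\sqrt{\rho^{2i}a_{k-i}^2+D}+\eps_k\le\sqrt{\rho^{2i}\bar V_{k-i}+D}+\rho^ie_{k-i}+\eps_k\le\sqrt{\bar V_k}+e_k .
\]
The last step uses $\bar V_k=\rho^{2i}\bar V_{k-i}+D$ and $i\ge1$. This proves \eqref{eq:main}. The bound \eqref{eq:explicit} follows from $\psi_0=0$, the bounds on $U$, and the geometric series.
\end{proof}

The proof uses only that $s$ is a function of the transition and that $\sigma_k\ge0$ along the trajectory. Proposition~\ref{prop:coupling} and Remark~\ref{rem:iqc} give the following replacement for \cite[Theorem~5.2]{GS}.

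\begin{corollary}
Under the assumptions of Proposition~\ref{prop:coupling}, the ensemble MHE with the standard readout satisfies \eqref{eq:explicit} with rate $\lambda$ and $Q=Q_0+2Q_1$. This holds for every $N\ge1$ and every causal $\Delta$ satisfying Definition~\ref{def:iqc}.
\end{corollary}

\begin{remark}
For a dynamic controller, append its known state to $x$ and treat the next controller state as an additional input. All trajectories in $\Tc_k$ then end in the true controller state, so \eqref{eq:est} with the standard readout returns it exactly. Theorem~\ref{thm:main} applies if the extended system is ensemble detectable with this readout.
\end{remark}

\begin{remark}
The bound \eqref{eq:main} does not depend on $N$. For given data, $\Phi_k^\star$ is nondecreasing in $N$, and it may be subtracted from the right side of \eqref{eq:step}. The computational price of the scheme is $n_\theta+1$ copies of the model. Like other nonlinear MHE problems, \eqref{eq:mhe} is nonconvex in general, and $\eps_k^2$ is a gap to the global infimum.
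\end{remark}

\subsection{Necessity}

For nonlinear systems, ensemble detectability characterizes a large class of Lyapunov-based designs.

\begin{proposition}
Fix $U$ and $Q$ as in Definition~\ref{def:det}. Then \eqref{eq:det} holds for some $S$ and $r$ if and only if there are matrices $T$ and $H\succeq0$ and an estimator $\xi^+=F(\xi,y)$, $\wh x=r_0(\xi)$, on a set $\Xi\supseteq T\Theta$ of any finite dimension, such that $V_0(\theta,\xi)=U(\theta)+\|\xi-T\theta\|_H^2$ satisfies
\begin{equation}\label{eq:storage}
V_0(\theta^+,\xi^+)\le\rho^2V_0(\theta,\xi)+\|w\|_Q^2-s
\end{equation}
for all $\xi\in\Xi$ and all transitions with input $\kappa(r_0(\xi))$.
\end{proposition}

\begin{proof}
Given the estimator, set $S=T^\top HT$ and $r(\wh\theta)=r_0(T\wh\theta)$. Average \eqref{eq:storage} over an ensemble, with $\xi=T\wh\theta$. The members share $\xi^+$, so $\E\|\xi^+-T\theta^+\|_H^2\ge\Var_S(\theta^+)$, which gives \eqref{eq:det}. Conversely, take $\Xi=\Theta$, $T=I$, $H=S$, $r_0=r$, and let $F$ return the point $\theta^\star$ of Lemma~\ref{lem:center} for $N=1$ (or any point if no transition has output $y$). Then \eqref{eq:center} for ensembles with one member implies \eqref{eq:storage}.
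\end{proof}

By completing the square, every positive definite quadratic form in $(\theta,\xi)$ is of the type $V_0$. For linear systems, no storage function needs to be assumed.

\begin{theorem}\label{thm:linear}
Let $f,g,h,\kappa$ be linear, $\X=\R^n$ and $\W=\R^{n_w}$. Assume that
\begin{itemize}
\item[(A1)] the spectral radius of $A_\Psi$ is less than $\rho$;
\item[(A2)] for every $(\psi,v)$ there is $d$ with $s\ge0$;
\item[(A3)] for every $x$ there is $w$ with $f(0,w,0,0)=x$, $h(0,w,0,0)=0$ and $g(0,w)=0$.
\end{itemize}
Then the following are equivalent.
\begin{itemize}
\item[(i)] There are $c>0$ and a causal estimator with $\bar x_0=0$, possibly nonlinear, time-varying and of unbounded memory, such that
\begin{equation}\label{eq:gain}
\sum_{j<k}\rho^{-2j}\bigl(\|x_j\|^2+\|d_j\|^2\bigr)\le c\Bigl(\|x_0\|^2+\sigma_0+\sum_{j<k}\rho^{-2j}\|w_j\|^2\Bigr)
\end{equation}
for all $k,x_0,w$, all $\sigma_0\ge0$, and all $\Delta$ satisfying Definition~\ref{def:iqc} with offset $\sigma_0$.
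\item[(ii)] For some $\eta>0$, the system is ensemble detectable for $(s+\eta\|\zeta\|^2,\rho)$ with $U(\theta)=\|\theta\|_X^2$, $X,S\succ0$, and a linear readout.
\end{itemize}
In this case, the MHE built from (ii), with $\bar x_0=0$ and $\eps_k=0$, satisfies (i) for every $N\ge1$. Moreover, \eqref{eq:mhe} reduces to a convex problem in a single trajectory.
\end{theorem}

The proof is in the Appendix. Assumption (A3) holds if $w$ contains an additive process disturbance. Assumption (A2) holds, for example, if $s=\|z^{(1)}\|^2-\|z^{(2)}\|^2$ and the feedthrough from $d$ to $z^{(2)}$ is surjective. The principle that nonlinear controllers give no advantage in such linear problems is classical, see \cite{Savkin}, as is the coupling of a control and an estimation inequality \cite{BB}. Theorem~\ref{thm:linear} uses these ideas to show that Definition~\ref{def:det} is not conservative in this setting.

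\section{Example}\label{sec:example}

Consider the disturbance-free nonlinear system on $\X=\R$,
\[
x_{k+1}=7.2x_k+u_k+d_k,\quad y_k=\col(x_k,|d_k|),\quad v_k=x_k,\quad \kappa(\wh x)=-7.2\wh x,
\]
with $s=0.81v^2-81d^2$ and $\rho=0.9$. The uncertainty class contains all time-varying gains in $[-0.1,0.1]$. It also contains the delay $d_k=0.09v_{k-1}$ with $v_{-1}=0$, for which $\sigma_k=0.81v_{k-1}^2$ although $s_k$ can be negative.

Take $U(x)=x^2$, $S=72$ and the standard readout, and write $e=x-\wh x$. The members of an ensemble share $x$ and $d^2$, so $\Var_S(x^+)\le72d^2$. Also,
\[
(x^+)^2=(7.2e+d)^2=58.32e^2+9d^2-8(d-0.9e)^2 .
\]
The left side of \eqref{eq:det} is thus at most $58.32e^2+81d^2=\rho^2V-s$. For every horizon and $\sigma_0=\eps_k=0$, Theorem~\ref{thm:main} gives
\[
x_k^2+72(x_k-\wh x_k)^2\le0.81^k\bigl(x_0^2+72(x_0-\bar x_0)^2\bigr).
\]
The estimate is explicit. With $m_k=7.2x_k+u_k$, the data leave two candidates $m_k\pm|d_k|$ for $x_{k+1}$. An ensemble with mean $m_k+t$ has cost $72t^2-2m_kt$ plus a constant. Hence $\wh x_{k+1}-m_k$ is the projection of $m_k/72$ onto $[-|d_k|,|d_k|]$.

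In contrast, consider any causal estimator that returns the endpoint of one model trajectory reproducing the measurements, whatever its cost or horizon. It picks one of the two candidates without knowing the sign of $d_k$. Choose $d_k=\pm0.1x_k$ so that the other candidate is true. Then $|x_{k+1}-\wh x_{k+1}|=0.2|x_k|$, and therefore
\[
|x_{k+2}|+0.1|x_{k+1}|\ge1.44|x_k| .
\]
Thus $\max(|x_{k+1}|,|x_{k+2}|)\ge1.3|x_k|$, and the state is unbounded for $x_0\ne0$. Theorem~\ref{thm:main} would therefore fail for every $N$ if \eqref{eq:mhe} were restricted to one trajectory.

\section{Conclusion}\label{sec:conclusion}

Robust detectability in the sense of \cite{GS} does not imply stabilizability by output feedback. Ensemble detectability does, and an MHE that averages $n_\theta+1$ trajectories attains the certified rate for every horizon under finite-horizon IQCs. In strict form, the condition is exact for the linear problems of Theorem~\ref{thm:linear}. For nonlinear systems, we proved necessity only for storage functions of the type $V_0$. More general storage functions and efficient solvers for \eqref{eq:mhe} remain to be studied.

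\section*{Appendix: Proof of Theorem~\ref{thm:linear}}

\emph{(ii) implies (i) and the final claims.}
Replacing $s$ by $s+\eta\|\zeta\|^2$ adds the nonnegative term $\eta\sum_{j<k}\rho^{2(k-1-j)}\|\zeta_j\|^2$ to $\sigma_k$. By \eqref{eq:main}, this term is at most $\bar V_k$. Multiplying by $\rho^{2-2k}$ gives \eqref{eq:gain}.

For a transition $\zeta$ with zero input and output, apply \eqref{eq:det} to $\pm\zeta$ with equal weights and $\wh\theta=0$:
\[
\|\theta^+\|_{X+S}^2\le\rho^2\|\theta\|_{X+S}^2+\|w\|_Q^2-s-\eta\|\zeta\|^2 .
\]
Differences of trajectories in the affine space $\Tc_k$ consist of such transitions. Summing the inequality shows that $J_k-\|\ti\theta_k\|_S^2$ is a maximum of convex quadratic functions on $\Tc_k$. By Jensen's inequality, $\Phi_k(\Ec)\ge J_k(\E\tau)$. It therefore suffices to minimize the convex function $J_k$.

\medskip
\emph{(i) implies (ii).}
Multiply all signals at time $j$ by $\rho^{-j}$, and $\sigma_j$ by $\rho^{2-2j}$. With $\omega=\col(w,d)$, the scaled system is
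\[
\theta^+=A\theta+B\omega+B_u\wh x,\qquad y=C\theta+D\omega+D_u\wh x,\qquad \sigma^+=\sigma+s,
\]
and its filter is stable by (A1). It suffices to prove (ii) for this system with rate one, and then to divide $X$ and $S$ by $\rho^2$. We call $\omega$ \emph{safe} at $\theta$ if $w=0$ and $s\ge0$. Safe values exist by (A2).

\emph{Step 1: Removing the constraint $\sigma\ge0$.}
Call a finite closed-loop trajectory from $\theta_0=0$, $\sigma_0=1$ \emph{admissible} if $\sigma$ stays nonnegative. It is generated by an operator satisfying the IQC: replay the recorded $d$ while $v$ agrees with the record, and use safe values afterwards. By (i) and (A1), admissible trajectories satisfy $\sum\|\zeta_j\|^2\le c(1+\sum\|w_j\|^2)$, with a new constant $c$.

Choose $c_s$ with $|s|\le c_s\|\zeta\|^2$, and set
\[
\alpha=\frac1{2c},\qquad \gamma=c(c_s+\alpha),\qquad \pi(\zeta)=s+\alpha\|\zeta\|^2-\gamma\|w\|^2 .
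\]
On admissible trajectories, $\sum\pi_j\le\gamma$, and the final value of $\sigma$ is at least $\frac12+\sum\pi_j$. The supremum of $\sum\pi_j$ is nonnegative, since the empty trajectory is admissible. For $t\in(0,\frac12]$, choose an admissible trajectory within $t^4$ of this supremum, and restart the clock at its end. There $\sigma\ge\frac14$, and every admissible continuation has $\sum\pi_j\le t^4$.

Fix any sequence $\omega$ and continue with $t\omega$. Denote the resulting signals by a superscript $t$, and let $b_j^t=B_u\wh x_j^t$. We claim that, for each $k$, the first $k$ steps are admissible for small $t$ and $\zeta_j^t=O(t)$ for $j<k$. This is trivial for $k=0$. If it holds for $k$, appending a safe step gives
\[
\alpha\|\theta_k^t\|^2\le t^4-\sum_{j<k}\pi(\zeta_j^t)=O(t^2).
\]
Hence $\zeta_k^t=O(t)$, and $\sigma$ changes by $O(t^2)$ during the first $k+1$ steps. This proves the claim. The case $k=0$ also gives $\theta_0^t=O(t^2)$.

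By the dynamics, each $b_j^t/t$ is bounded as $t\to0$. Let $b_j$ be its limit along one fixed ultrafilter converging to $t=0$. Let $y^\circ$ denote the output for the same initial state and $\omega$ when $\wh x\equiv0$; for now the initial state is zero. By linearity and causality, $b_j^t$ depends on $\omega$ only through $y_0^\circ,\dots,y_{j-1}^\circ$, and so does $b_j$. We obtain a \emph{strategy}
\[
\theta_{j+1}=A\theta_j+B\omega_j+b_j(y_0^\circ,\dots,y_{j-1}^\circ),\qquad b_j\in\operatorname{range}B_u,
\]
with $\sum_{j<k}\pi_j\le0$ for $\theta_0=0$ and all $\omega,k$. Each $b_j$ vanishes on zero data. Otherwise, take $\omega=0$ until the first nonzero state and then a safe step, which makes the sum positive.

We extend the strategy to arbitrary $\theta_0$. By (A3), a preliminary step with $d=0$, $\|w\|=O(\|x_0\|)$ and $y^\circ=0$ reaches $\col(x_0,0)$. We shift the strategy by this step. A nonzero $\psi_0$ does not affect $y^\circ$, and adds to $\zeta_j$ a term $\delta_j$ with $\sum\|\delta_j\|^2=O(\|\psi_0\|^2)$. By Young's inequality,
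\[
\pi(\zeta+\delta)-\tfrac\alpha2\|\zeta+\delta\|^2\le\pi(\zeta)+O(\|\delta\|^2).
\]
Set $\eta=\alpha/6$ and $\ell(\theta,\omega)=\gamma\|w\|^2-s-2\eta\|\zeta\|^2$. Then there is $c_0>0$ such that, for all $\theta_0,\omega,k$,
\begin{equation}\label{eq:H}
\Lambda_k:=c_0\|\theta_0\|^2+\sum_{j<k}\bigl(\ell_j-\eta\|\zeta_j\|^2\bigr)\ge0 .
\end{equation}

\emph{Step 2: The control inequality.}
We identify quadratic forms with their matrices. Set $X_0=0$ and
\[
G_l(\theta,a)=\sup_\omega\bigl[X_l(A\theta+B\omega+B_ua)-\ell(\theta,\omega)\bigr],\qquad X_{l+1}(\theta)=\inf_aG_l(\theta,a).
\]
We show by induction that $X_l$ is a positive semidefinite quadratic form and that $\Lambda_k\ge X_l(\theta_k)$ for all $\theta_0,\omega,k$. For $l=0$, this is \eqref{eq:H}. Assume it for $l$. Taking $k=1$ and $\theta_0=0$ gives $X_l(B\omega)-\ell(0,\omega)\le-\eta\|\omega\|^2$, so $G_l$ is a finite quadratic form. A safe $\omega$ gives $G_l\ge2\eta\|\theta\|^2$, so $X_{l+1}$ is a positive definite quadratic form. Since $b_k$ does not depend on $\omega_k$, maximizing over $\omega_k$ in $\Lambda_{k+1}\ge X_l(\theta_{k+1})$ gives
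\begin{equation}\label{eq:G}
\Lambda_k\ge G_l(\theta_k,a)\ge X_{l+1}(\theta_k)\qquad\text{whenever }B_ua=b_k .
\end{equation}
This completes the induction.

The recursion is monotone and $X_1\succeq X_0$, so $(X_l)$ is nondecreasing. It is bounded by $c_0I$, by the case $k=0$. Fix $l\ge1$ with $X_{l+1}-X_l\preceq\eta I$, and set $X=X_l$, $G=G_l$. Completing the square gives $G(\theta,a)=X_{l+1}(\theta)+\|a-L\theta\|_H^2$ for some $L$ and $H\succeq0$. Therefore $G(\cdot,0)\succeq X+L^\top HL$, and for all $\theta,\wh\theta,\omega$,
\begin{equation}\label{eq:control}
X(A\theta+B\omega+B_uL\wh\theta)\le X(\theta)+\|\theta-\wh\theta\|_{L^\top HL}^2+\ell+\eta\|\zeta\|^2 .
\end{equation}

\emph{Step 3: The estimation inequality.}
Consider sequences with $\theta_{j+1}=A\theta_j+B\omega_j$ and $C\theta_j+D\omega_j=0$ for $j<k$. They are trajectories of the strategy with $b_0=\dots=b_k=0$. By \eqref{eq:G}, the form $(c_0+1)\|\theta_0\|^2+\sum_{j<k}\ell_j-G(\theta_k,0)$ is positive definite on this subspace.

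Choose an integer $K\ge1$ with $(c_0+1)\|A\theta+B\omega\|^2\le K\eta\|\zeta\|^2$ for all $\zeta$. By Finsler's lemma, there is $\beta>0$ such that, with
\[
F_k=(c_0+1)\|\theta_0\|^2+\sum_{j<k}\bigl(\ell_j+\beta\|\theta_{j+1}-A\theta_j-B\omega_j\|^2+\beta\|C\theta_j+D\omega_j\|^2\bigr),
\]
the form $F_k-G(\theta_k,0)$ is positive definite in all its variables for every $k\le K$. Let $Y_k(\theta)$ be the minimum of $F_k$ subject to $\theta_k=\theta$. Then $Y_k$ is a quadratic form, $Y_k\succ G(\cdot,0)$, and $Y_0=(c_0+1)I$. Appending one step shows that, for $k<K$,
\[
Y_{k+1}(A\theta+B\omega)\le Y_k(\theta)+\ell\qquad\text{if }C\theta+D\omega=0 .
\]
Average these inequalities and set $Y=\frac1K\sum_{k<K}Y_k$. Since $Y_K\succeq0$, the choice of $K$ gives
\begin{equation}\label{eq:estimation}
Y(A\theta+B\omega)\le Y(\theta)+\ell+\eta\|\zeta\|^2\qquad\text{if }C\theta+D\omega=0 .
\end{equation}

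\emph{Step 4: Combining the inequalities.}
Set $S=Y-X\succ L^\top HL$, $Q=\gamma I$ and $r(\wh\theta)=L\wh\theta$. In an ensemble with common input and output, the deviations from the mean satisfy the constraint in \eqref{eq:estimation}. Add \eqref{eq:control} for the mean to the average of \eqref{eq:estimation} over the deviations. Every quadratic form $\varphi$ satisfies $\E\varphi(\zeta)=\varphi(\E\zeta)+\E\varphi(\zeta-\E\zeta)$, so
\[
\E X(\theta^+)+\Var_S(\theta^+)\le\E\bigl[X(\theta)+\|\theta-\wh\theta\|_S^2+\gamma\|w\|^2-s-\eta\|\zeta\|^2\bigr].
\]
This is (ii) for the scaled system.\hfill$\square$

\end{document}
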